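# The worst-case size of convex formulations for a continuous bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks how many constraints are needed to describe exactly the convex envelope of the leader's objective in the continuous bilevel knapsack problem with interdiction constraints. For $n$ items, enumerating the critical item gives a linear formulation with $O(n^2)$ inequalities. We show that $\lfloor n^2/8\rfloor$ inequalities can be necessary, and that second-order cones save at most a constant factor in the worst case. When both players have $d$ budgets, with $d$ fixed, the worst-case size is $n^{d+1-o(1)}$ for both linear and second-order cone formulations.

**Keywords**— Bilevel programming, Continuous knapsack problem, Extended formulations.

## 1 Model

Carvalho, Lodi and Marcotte [3] solve the continuous bilevel knapsack problem with interdiction constraints in $O(n^2)$ time, using one linear program for each possible critical item. They conjecture that their method cannot be improved further. Fischer and Woeginger [9] later reported an $O(n\log n)$ algorithm for the interdiction objective. The enumeration of [3], however, gives more than an algorithm. Its programs can be merged into a single one that convexifies the bilevel problem, and that serves for every linear objective of the leader. We ask whether a smaller program can do the same.

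We allow each player $d$ budgets; the problem of [3] is the case $d=1$. Item $i$ has a profit $p_i>0$ and weight vectors $v_i,w_i\in\mathbb R^d_+$, and the capacities are $C_u,C_l\in\mathbb R^d_+$. The problem is

$$
(CBK)\qquad \min_{x\in X}\varphi(x),\qquad X=\Big\{x\in[0,1]^n:\ \sum_i v_ix_i\le C_u\Big\},
$$

where the follower's value is

$$
\varphi(x)=\max\Big\{p\cdot y:\ \sum_i w_iy_i\le C_l,\ \ 0\le y\le \mathbf 1-x\Big\}. \tag{1}
$$

A pair $(x,y)$ is *bilevel feasible* if $x\in X$ and $y$ is optimal in (1). We study the sets

$$
E=\operatorname{conv}\{(x,t):x\in X,\ t\ge\varphi(x)\},\qquad H=\operatorname{conv}\{(x,y)\text{ bilevel feasible}\}.
$$

The first is the epigraph of the convex envelope of $\varphi$ on $X$. Linear optimization over the second is the generalized problem of [3, Section 3], with ties broken in the leader's favor.

A *formulation* of a convex set $P$ is a representation

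$$
P=\pi(R),\qquad R=\{\omega\in L:\ A_j(\omega)\in K_j\ \text{ for } 1\le j\le r\}, \tag{2}
$$

where $L$ is an affine space, $\pi$ and the $A_j$ are affine maps, and the $K_j$ are convex sets, all of finite dimension. Its *size* is $r$, so that variables and equations are free. It is *linear* if every $K_j$ is a half-line.

The *height* of a convex set is the largest $h$ for which it has a chain $F_0\subsetneq\dots\subsetneq F_h$ of nonempty faces. A half-line has height 1, and a second-order cone of any dimension has height at most 2. The exponential cone has height at most 3, and the semidefinite cone of order $k$ has height $k$.

For $d=1$, we exhibit instances on which the heights $h_j$ of the sets $K_j$ satisfy $\sum_jh_j^2\ge\lfloor n^2/8\rfloor$ in every formulation of $E$ or $H$ (Theorem 2). For every fixed $d$, we show that the optimal worst-case exponent is $d+1$ when the heights are $n^{o(1)}$ (Theorems 1 and 3). These are statements about exact formulations, and they do not bound running times.

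We know of no earlier lower bound for $E$ or $H$. The upper bound rests on the disjunctive formulation of Balas [2]. Conforti, Di Summa and Faenza [4] proved that, for two polytopes, its number of additional variables is of optimal order among formulations of polynomial size; here we count constraints. Deriving lower bounds from the zero pattern of slacks goes back to Yannakakis [17], see also [7]. Such patterns were used against small semidefinite blocks in [1, 5, 6], and against cones with short chains of faces by Saunderson [14].

## 2 A quadratic bound

We use the theorem of Balas [2] in the following form: if some polytopes have linear formulations of sizes $r_1,\dots,r_k$, the convex hull of their union has one of size at most $\sum_i(r_i+1)$. The first result combines it with the enumeration of [3], extended to $d$ budgets as in Weninger [16].

**Theorem 1** *The sets $E$ and $H$ have linear formulations of size at most $(3n+2d+2)\binom{n+d}{d}+1$, which is $O(n^{d+1})$ for fixed $d$.*

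**Proof.** By linear programming duality, $\varphi(x)=\min_{\lambda\ge0}\varphi_\lambda(x)$, where

$$
\varphi_\lambda(x)=\lambda\cdot C_l+\sum_i(p_i-\lambda\cdot w_i)^+(1-x_i). \tag{3}
$$

The hyperplanes $\lambda\cdot w_i=p_i$ cut $\mathbb R^d_+$ into pointed cells, on each of which (3) is affine in $\lambda$ and nonnegative. Hence the minimum is attained in the set $\Lambda$ of vertices of these cells. This set does not depend on $x$, and $|\Lambda|\le\binom{n+d}{d}$.

The bilevel feasible set is therefore the union, over $\lambda\in\Lambda$, of the polytopes

$$
\Big\{(x,y)\ge0:\ x+y\le\mathbf 1,\ \sum_iv_ix_i\le C_u,\ \sum_iw_iy_i\le C_l,\ p\cdot y\ge\varphi_\lambda(x)\Big\}.
$$

Each has $3n+2d+1$ inequalities, and Balas's theorem gives a formulation of $H$. Adding $t\ge p\cdot y$ gives one of $E$. □

The lower bounds rely on two lemmas, which we state for every $d$. For a subset $S$ of a convex set $K$, let $\langle S\rangle$ denote the smallest face of $K$ that contains $S$. The empty set counts as a face.

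**Lemma 1** *Let $R$ be as in (2), and let $f$ be an affine function that is nonnegative on $R$. Suppose that $f$ vanishes on a finite nonempty set $Z\subseteq R$, and that $f(\omega)>0$ for some $\omega\in R$. Then $A_j(\omega)\notin\langle A_j(Z)\rangle$ for some $j$.*

**Proof.** Let $\bar\omega$ be the barycenter of $Z$. A face of $K_j$ contains $A_j(\bar\omega)$ if and only if it contains $A_j(Z)$. Thus $A_j(\bar\omega)$ lies in the relative interior of $\langle A_j(Z)\rangle$ (see [13, Section 18]). If this face contained $A_j(\omega)$ for every $j$, the point $\bar\omega+\epsilon(\bar\omega-\omega)$ would belong to $R$ for small $\epsilon>0$. But $f$ is negative at that point. □

We now describe the instances. Fix positive integers $N$ and $M$, and let $\Gamma=\{1,\dots,M\}^d$. Fix also a finite set $\mathcal L\subset\mathbb Z^d_+\setminus\{0\}$ that contains the unit vectors $e_1,\dots,e_d$. The instance $I(N,M,\mathcal L)$ has the following items.

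- There are $N$ *light* items, with $v_i=w_i=\mathbf 1$ and $p_i=dM$.
- For each $\ell\in\mathcal L$ and each $q\in\{\ell\cdot z:z\in\Gamma\}$, there is a *marker* $(\ell,q)$, with $v_i=N\ell$, $w_i=2N\ell$ and $p_i=2Nq$.
- For each $k\le d$ and $q\le M$, there is a *buffer* $(k,q)$, which is a copy of the marker $(e_k,q)$.

Markers and buffers are called *heavy*, and we write $(\ell_i,q_i)$ for the parameters of a heavy item $i$. The capacities are

$$
C_l=N\Big(\mathbf 1+\sum_{\ell\in\mathcal L}\ell\Big),\qquad C_u=\sum_iv_i-C_l\ \ge 0 .
$$

For $z\in\Gamma$ and $\xi\in[0,1]^N$, put $|\xi|=\xi_1+\dots+\xi_N$. Let $Q(z,\xi)$ be the point with coordinates

$$
\xi,\qquad \alpha_{\ell,q}=[\ell\cdot z=q],\qquad \beta_{k,q}=|\xi|\,[z_k=q],
$$

where $[\cdot]$ is the indicator of a condition. Let $Q$ be the convex hull of all these points.

**Lemma 2** *For the instance $I(N,M,\mathcal L)$, the polytope $Q$ is affinely isomorphic to a face of $E$. Every formulation of $E$ or $H$ yields a formulation of $Q$ with the same sets $K_j$.*

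**Proof.** If an affine function is nonnegative on a set $S$, its zeros in $\operatorname{conv}S$ form a face, which is the convex hull of its zeros in $S$. We apply this repeatedly, starting from $S=\{(x,t):x\in X,\ t\ge\varphi(x)\}$. Write $u=\mathbf 1-x$.

First, make the leader's budgets tight, so that $\sum_iv_iu_i=C_l$. Then (3) becomes

$$
\varphi_\lambda(x)=\sum_iu_i\big(\lambda\cdot v_i+(p_i-\lambda\cdot w_i)^+\big).
$$

The coefficient of $u_i$ is $dM+(\lambda\cdot\mathbf 1-dM)^+$ for a light item, and $Nq_i+N|q_i-\lambda\cdot\ell_i|$ for a heavy one. Hence

$$
\varphi(x)=\psi(x)+\min_{\lambda\ge0}\Big\{(\lambda\cdot\mathbf 1-dM)^+\sum_{i\text{ light}}u_i+N\sum_{i\text{ heavy}}u_i\,|q_i-\lambda\cdot\ell_i|\Big\}, \tag{4}
$$

where $\psi(x)=dM\sum_{i\text{ light}}u_i+N\sum_{i\text{ heavy}}q_iu_i$ is affine.

Second, make the inequality $t\ge\psi(x)$ tight. At each remaining point of $S$, the minimum in (4) is zero. So there is a $\lambda$ with $\lambda\cdot\ell_i=q_i$ for all heavy items with $u_i>0$. For each $\ell$, at most one marker $(\ell,q)$ then has $u_{\ell,q}>0$, and so $\sum_qu_{\ell,q}\le1$.

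Third, make these last inequalities tight. The markers with $\ell=e_k$ force $\lambda$ to be a point $z\in\Gamma$. It follows that $u_{\ell,q}=[\ell\cdot z=q]$, and that the buffer $(k,q)$ has $u_{k,q}=0$ unless $q=z_k$. Let $\xi$ be the restriction of $x$ to the light items. The $k$-th budget equation now reads $Nu_{k,z_k}=|\xi|$.

Conversely, every pair $(z,\xi)$ defines in this way a point $x\in X$ with tight budgets. Taking $\lambda=z$ in (4) shows that $\varphi(x)=\psi(x)$. The face obtained is thus a copy of $Q$, with $\alpha_{\ell,q}=u_{\ell,q}$ and $\beta_{k,q}=Nu_{k,q}$.

This face is cut out of $E$ by equations, which can be absorbed into $L$. The image of $H$ under $(x,y)\mapsto(x,p\cdot y)$ lies in $E$ and contains the face, so the same equations serve for $H$. □

By the definition of $Q$, any function of the form

$$
(\text{affine in }\xi)+\sum_{\ell\in\mathcal L}U_\ell(\ell\cdot z)+|\xi|\sum_{k=1}^dV_k(z_k), \tag{5}
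$$

with arbitrary real functions $U_\ell$ and $V_k$, is an affine function of the point $Q(z,\xi)$. We identify it with that affine function and, given a formulation of $Q$, with its composition with $\pi$. For $0\le i\le N$, let $\xi^i$ be the vector whose first $i$ entries are 1 and whose other entries are 0.

**Theorem 2** *Let $d=1$ and $n\ge3$. There is an instance with $n$ items, positive integer data not exceeding $n^2$, and at most two distinct pairs $(v_i,w_i)$, with the following property. In every formulation of $E$ or $H$, the heights $h_j$ of the sets $K_j$ satisfy*

$$
\sum_{j=1}^r h_j^2\ \ge\ \lfloor n^2/8\rfloor .
$$

**Proof.** Take $I(N,M,\{1\})$, where $M$ is an integer nearest to $n/4$ and $N=n-2M$. It has $n$ items, and $NM=\lfloor n^2/8\rfloor$. By Lemma 2, we may consider a formulation of $Q$. For $1\le c\le M$ and $0\le i\le N$, choose $\omega_{c,i}\in R$ with $\pi(\omega_{c,i})=Q(c,\xi^i)$.

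For $1\le c\le M$ and $1\le g\le N$, the function

$$
f_{c,g}=(\xi_g+\dots+\xi_N)-[z\ne c]\,(|\xi|-g+1)
$$

has the form (5). It equals $\xi_g+\dots+\xi_N$ if $z=c$, and $(1-\xi_1)+\dots+(1-\xi_{g-1})$ otherwise. Hence it is nonnegative on $R$, it equals 1 at $\omega_{c,g}$, and it vanishes on

$$
Z_{c,g}=\{\omega_{c,i}:i<g\}\ \cup\ \{\omega_{c',i}:c'\neq c,\ i\ge g-1\}.
$$

Using Lemma 1, charge each pair $(c,g)$ to an index $j$ with $A_j(\omega_{c,g})\notin\langle A_j(Z_{c,g})\rangle$. It suffices to show that at most $h_j^2$ pairs are charged to $j$.

Fix $c$. The faces $\langle A_j(\omega_{c,0}),\dots,A_j(\omega_{c,g})\rangle$, for $g=0,\dots,N$, are nonempty and nested. They grow strictly whenever $(c,g)$ is charged to $j$. So at most $h_j$ pairs with this value of $c$ are charged to $j$.

Now let $(c_1,g_1),\dots,(c_s,g_s)$ be charged to $j$, with distinct $c_1,\dots,c_s$ and with $g_1\ge\dots\ge g_s$. In the sequence

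$$
\omega_{c_1,g_1-1},\ \ \omega_{c_1,g_1},\ \ \omega_{c_2,g_2},\ \dots,\ \ \omega_{c_s,g_s},
$$

all the terms that precede $\omega_{c_a,g_a}$ belong to $Z_{c_a,g_a}$. The images of its initial segments therefore generate a strictly increasing chain of $s+1$ nonempty faces of $K_j$. Thus $s\le h_j$, so at most $h_j$ values of $c$ occur. □

On these instances, a linear formulation needs $\lfloor n^2/8\rfloor$ inequalities. A second-order cone formulation needs at least a quarter as many constraints, whatever the dimensions of the cones. A semidefinite formulation needs blocks with at least $\lfloor n^2/8\rfloor$ entries in total. In this sense the quadratic cost of [3] is unavoidable.

The bound also determines how much binary variables can save. A *$b$-binary formulation* of $H$ is a linear system in which $b$ variables are required to be 0 or 1, and whose solutions have an affine image with convex hull $H$. Every exact mixed-binary linear model of the bilevel feasible set is of this kind.

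**Corollary 1** *Let $d=1$ and $1\le 2^b\le n$. In the worst case over instances with $n$ items, the smallest $b$-binary formulation of $H$ has $\Theta(n^2/2^b)$ inequalities.*

**Proof.** Given such a formulation with $r$ inequalities, fix the binary variables in all possible ways and apply Balas's theorem. On the instances of Theorem 2, this gives $2^b(r+1)\ge\lfloor n^2/8\rfloor$.

For the upper bound we use a logarithmic encoding, in the spirit of [15]. Split $\Lambda$ into at most $\lceil(n+1)/2^b\rceil$ groups of at most $2^b$ elements. Within a group $J$, assign distinct codes $\eta^\lambda\in\{0,1\}^b$. Let $R_J$ be the polytope of the $(x,y,\rho,\eta)$ such that $x\in X$, $y$ is feasible in (1), $\rho$ is a probability vector on $J$, $\eta=\sum_\lambda\rho_\lambda\eta^\lambda$, and

$$
y_i\le\sum_{\lambda:\,\lambda w_i\le p_i}\rho_\lambda,\qquad 1-x_i-y_i\le\sum_{\lambda:\,\lambda w_i\ge p_i}\rho_\lambda,\qquad w\cdot y\ge C_l\sum_{\lambda>0}\rho_\lambda .
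$$

It has $O(n)$ inequalities. If $\eta$ is binary, then $\rho$ is concentrated on one $\lambda$, and the displayed constraints are the complementary slackness conditions for that multiplier.

Project each $R_J$ onto $(x,y,\eta)$, take Balas's formulation of the convex hull of the union, and require $\eta$ to be binary. A solution is a convex combination of points that share its value of $\eta$, so its part $(x,y)$ lies in $H$. Every bilevel feasible pair occurs, and the size is $O(n^2/2^b)$. □

**Example 1** *For $H$, the growth remains quadratic when $d=1$, $w_i=1$ for all $i$, and $C_l=1$.*

List the items, by strictly decreasing profit, as $a_1,b_1,m_1,\dots,a_M,b_M,m_M$, followed by $N$ light items. The leader's weight is $c$ for $a_c$, $c+N$ for $b_c$, and 1 for every other item. Let $C_u=\sum_iv_i-(M+N+1)$, and write $s=\mathbf 1-x-y$. The inequalities

$$
s_{m_c}+\sum_{c'>c}(y_{a_{c'}}+y_{b_{c'}})\le1\qquad(1\le c\le M)
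$$

are valid for $H$, since a follower who leaves part of $m_c$ packs nothing after it. Consider the face on which these inequalities and both budgets are tight, $s=0$ on all $a_c$ and $b_c$, and $y=0$ on the other items.

At a bilevel feasible point of this face, each of the above sums over $c'$ is 0 or 1. So $y$ is supported on one pair $\{a_z,b_z\}$, and $x_{m_c}=[c<z]$. The leader's budget then reads $Ny_{b_z}=|\xi|$, where $\xi$ is the light part of $x$, and every $(z,\xi)$ occurs. Setting $\alpha_{1,c}=y_{a_c}+y_{b_c}$ and $\beta_{1,c}=Ny_{b_c}$ maps the face onto the polytope $Q$ used for Theorem 2. Hence $\sum_jh_j^2\ge NM$ with $n=N+3M$, which gives about $n^2/12$ for $N=3M$.

For linear formulations, the proof of Theorem 2 says that the $NM$ pairs $(f_{c,g},Q(c,\xi^g))$ form a *fooling set*: for any two pairs, one of the two functions vanishes at the other point. A fooling set of a polytope of dimension $D$ has at most $(D+1)^2$ elements [7], and matrices that attain this order are known [10]. A bound that exceeds $n^2$ therefore requires a different argument.

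## 3 Generalization

We now show that the exponent $d+1$ of Theorem 1 is optimal for every $d$. The $d$ multipliers of the follower will contribute a factor of almost $n^d$, and the light items a further factor of almost $n$.

The argument combines the staircase pattern of Theorem 2 with a unique disjointness pattern, as used for extended formulations in [8]. One side holds a single element per block and the other holds a subset, as in lopsided set disjointness [12]. The induction below is modeled on those of Kaibel and Weltge [11] and of Fawzi and Parrilo [6].

Fix integers $N\ge1$ and $B_1,\dots,B_s\ge2$. A *row* is a pair $(i,a)$ with $0\le i\le N$ and $a\in\mathbb Z_{B_1}\times\dots\times\mathbb Z_{B_s}$. A *column* is a pair $(g,b)$ with $1\le g\le N$ and $b=(b_1,\dots,b_s)$, where $b_k\subseteq\mathbb Z_{B_k}$. Let $\tau$ be the number of indices $k$ with $a_k\in b_k$. The entry formed by this row and this column is

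- *null* if $\tau=0$ and $i<g$, or if $\tau=1$ and $i=g$;
- a *target* if $\tau=0$ and $i=g$.

There are $N\prod_kB_k2^{B_k-1}$ targets.

A *labeling* in a convex set $K$ assigns a subset $G(\rho)\subseteq K$ to each row $\rho$ and a face $F(\kappa)$ of $K$ to each column $\kappa$, so that $G(\rho)\subseteq F(\kappa)$ for every null entry. It *detects* a target $(\rho,\kappa)$ if $G(\rho)\not\subseteq F(\kappa)$.

**Lemma 3** *A labeling in a convex set of height at most $h$ detects at most*

$$
(h+1)\prod_{k=1}^s 2^{B_k}(h+3)\log_2(B_k+1)
$$

*targets.*

**Proof.** We use induction on $s$. A chain of faces, which may start with the empty face, has at most $h+1$ strict increases.

If $s=0$, then $F(g)$ contains $\langle G(0)\cup\dots\cup G(g-1)\rangle$. The chain formed by these latter faces increases strictly at every detected $g$, which proves the claim.

Let $s\ge1$, let $B=B_s$, and let $\Delta$ be the bound for $s-1$. Write rows as $(\rho,a)$ and columns as $(\kappa,b)$, where now $a\in\mathbb Z_B$ and $b\subseteq\mathbb Z_B$ denote only the last components. The definitions give three facts.

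1. If $(\rho,\kappa)$ is null and $a\notin b$, the extended entry is null.
2. If $(\rho,\kappa)$ is a target and $a\in b$, the extended entry is null.
3. The extended entry is a target exactly when $(\rho,\kappa)$ is a target and $a\notin b$.

By fact 1, for every $b$ and every $a$ respectively, the following are labelings with $s-1$ components:

$$
\begin{aligned}
(\mathrm I_b)\qquad&\rho\mapsto\bigcup_{a'\notin b}G(\rho,a'), &&\kappa\mapsto F(\kappa,b),\\
(\mathrm{II}_a)\qquad&\rho\mapsto G(\rho,a), &&\kappa\mapsto\bigcap_{b'\not\ni a}F(\kappa,b').
\end{aligned}
$$

If the target $((\rho,a),(\kappa,b))$ is detected, then both $(\mathrm I_b)$ and $(\mathrm{II}_a)$ detect $(\rho,\kappa)$. Moreover, by fact 2, the face $F(\kappa,b)$ contains

$$
\Phi(\rho,b)=\Big\langle\bigcup_{a'\in b}G(\rho,a')\Big\rangle .
$$

Consequently $a$ belongs to the set $T(\rho,b)=\{a':G(\rho,a')\not\subseteq\Phi(\rho,b)\}$. Put $\sigma=(h+2)\log_2(B+1)$. We count the detected targets in two classes.

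Suppose first that $|T(\rho,b)|\le\sigma$. There are $2^B$ choices of $b$, then at most $\Delta$ choices of $(\rho,\kappa)$ by $(\mathrm I_b)$, and then at most $\sigma$ choices of $a$. This class has at most $\sigma2^B\Delta$ members.

Suppose next that $|T(\rho,b)|>\sigma$. Fix $\rho$. Adding the elements of $b$ one at a time shows that $\Phi(\rho,b)$ is generated by at most $h+1$ of the sets $G(\rho,a')$. As $b$ varies, $\Phi(\rho,b)$, and hence $T(\rho,b)$, takes at most $(B+1)^{h+1}$ values. Since $b$ is disjoint from $T(\rho,b)$, the number of $b$ with $|T(\rho,b)|>\sigma$ is at most

$$
(B+1)^{h+1}2^{B-\sigma}=\frac{2^B}{B+1}.
$$

There are thus $B$ choices of $a$, then at most $\Delta$ choices of $(\rho,\kappa)$ by $(\mathrm{II}_a)$, and then at most $2^B/(B+1)$ choices of $b$. This class has at most $2^B\Delta$ members.

The total is at most $(\sigma+1)2^B\Delta\le2^B(h+3)\log_2(B+1)\,\Delta$. □

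To find this pattern in $Q$, we read the components of a row as residues of the multiplier $z$ modulo several primes. Products of two functions of such residues can then be expressed with few markers.

**Theorem 3** *For every $d\ge1$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. There is an instance with $d$ budgets for each player, at most $n$ items, and nonnegative integer data of magnitude $O(n^2)$, for which every formulation of $E$ or $H$ by sets of height at most $n^\delta$ has size at least $n^{d+1-\varepsilon}$.*

**Proof.** Fix an integer $m$ such that

$$
\frac{m(d+1)}{m+2d+2}>d+1-\frac\varepsilon2,
$$

and let $\delta=\varepsilon/(4dm+4)$. Implied constants depend only on $d$ and $m$.

For a large integer $B$, Bertrand's postulate gives a set $\mathcal P$ of $m$ primes in the interval $(B,2^mB]$. Let $\bar\theta$ be the largest of them. Take the instance $I(N,M,\mathcal L)$ with

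$$
N=M=\prod_{\theta\in\mathcal P}\theta,\qquad \mathcal L=\{0,1,\dots,2\bar\theta^2\}^d\setminus\{0\}.
$$

There are $O(B^{2d})$ vectors $\ell$, each with $O(B^{m+2})$ markers, so the instance has $O(B^{m+2d+2})$ items. We can therefore choose $B=\Theta(n^{1/(m+2d+2)})$ so that it has at most $n$ items. All data are then $O(n^2)$.

Use Lemma 3 with $s=dm$ components, indexed by the pairs $(k,\theta)$ with $1\le k\le d$ and $\theta\in\mathcal P$. The component $(k,\theta)$ ranges over $\mathbb Z_\theta$. By the Chinese remainder theorem, the residues $z_k\bmod\theta$ identify the rows with the pairs $(i,z)$, $z\in\Gamma$. For a column $(g,b)$, define

$$
\tau(z)=\sum_{k,\theta}\,[\,z_k\bmod\theta\in b_{k,\theta}\,],
$$

$$
f_{g,b}=(\xi_g+\dots+\xi_N)-\tau(z)\,(|\xi|-g+1)+N\tau(z)(\tau(z)-1).
$$

We first check that $f_{g,b}$ has the form (5). Since $\tau(z)$ is a sum of functions of single coordinates $z_k$, only $\tau(z)^2$ needs attention. It is a sum of terms that each depend on two residues, say $z_k\bmod\theta$ and $z_{k'}\bmod\theta'$. Let $\zeta$ be a primitive complex root of unity of order $\theta\theta'$. By Fourier expansion on $\mathbb Z_\theta\times\mathbb Z_{\theta'}$, such a term is a linear combination of the functions

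$$
\zeta^{\,a\theta'z_k+a'\theta z_{k'}},\qquad 0\le a<\theta,\quad 0\le a'<\theta'.
$$

This remains true when $k=k'$ or $\theta=\theta'$. Each of these functions is constant or is a function of $\ell\cdot z$, where $\ell=a\theta'e_k+a'\theta e_{k'}\in\mathcal L$. Taking real parts gives the form (5).

Next, $f_{g,b}$ is nonnegative on $Q$.

- If $\tau(z)=0$, it equals $\xi_g+\dots+\xi_N$.
- If $\tau(z)=1$, it equals $(1-\xi_1)+\dots+(1-\xi_{g-1})$.
- If $\tau(z)\ge2$, it is at least $N\tau(z)(\tau(z)-2)$, because $|\xi|-g+1\le N$.

The first two cases also show that its value at $Q(z,\xi^i)$ is 0 on null entries and 1 on targets.

Now take a formulation of $E$ or $H$ of size $r$ whose sets have height at most $h\le n^\delta$. By Lemma 2, it gives a formulation of $Q$. For each row $\rho=(i,z)$, choose $\omega_\rho\in R$ with $\pi(\omega_\rho)=Q(z,\xi^i)$. For each column $\kappa$, let $Z_\kappa$ be the set of the $\omega_\rho$ such that $(\rho,\kappa)$ is null. Each index $j$ defines a labeling in $K_j$ by

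$$
G(\rho)=\{A_j(\omega_\rho)\},\qquad F(\kappa)=\langle A_j(Z_\kappa)\rangle .
$$

If $((i,z),\kappa)$ is a target, then $Z_\kappa$ contains $\omega_{(0,z)}$, so it is nonempty. By Lemma 1, every target is therefore detected by one of these $r$ labelings. Dividing the number of targets by the bound of Lemma 3, we obtain

$$
r\ \ge\ \frac{N}{h+1}\prod_{\theta\in\mathcal P}\left(\frac{\theta}{2(h+3)\log_2(\theta+1)}\right)^{d}
=\ \Omega\!\left(\frac{B^{m(d+1)}}{(h+3)^{dm+1}(\log B)^{dm}}\right).
$$

The numerator is $\Omega(n^{d+1-\varepsilon/2})$, and the denominator is $O(n^{\varepsilon/4}(\log n)^{dm})$. Hence $r\ge n^{d+1-\varepsilon}$ for large $n$. □

Theorems 1 and 3 show that, for fixed $d$, the worst-case size of an exact formulation of $E$ or $H$ is $n^{d+1-o(1)}$. This holds for linear formulations, and it still holds if second-order cones, exponential cones and semidefinite blocks of order $n^{o(1)}$ are allowed.

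Three cases remain open. Our instances use weights that grow with $n$, and we do not know the answer for bounded weights. Theorem 3 uses all $d$ budgets of the leader, and the exponent may be smaller when she has fewer budgets than the follower. Finally, it does not cover semidefinite blocks of unrestricted order.
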